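# Sharp Bounds for Several Continuous Treatments: How Far the Product of Sensitivity Parameters Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baitairian et al. (2024) give sharp bounds on the average potential outcome of one continuous treatment under the continuous marginal sensitivity model, and propose multivariate treatments as the next step. We impose their model on each of $d$ doses, with parameters $\Gamma_1,\dots,\Gamma_d$, and let a known partial order specify which doses may respond to which. If the doses are independent given all confounders, we find the sharp bounds in closed form for every observed distribution compatible with the model. For a general order, suppose that the observed dose distribution factorizes along it. The existing bounds then apply with parameter $\prod_j\Gamma_j$, and their width for a bounded nondegenerate outcome is of order $\min(1,\sum_j\log\Gamma_j)$. We prove that the sharp width is of order $\min(1,L)$, where $L$ is the maximum of $\sum_j\log\Gamma_j\,\mathbb P(j\in C)^{1/2}$ over random chains $C$ of the order. The constants depend only on the range and mean absolute deviation of the outcome. For a common $\Gamma$, $L$ ranges from $\sqrt d\log\Gamma$ to $d\log\Gamma$.

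## 1 INTRODUCTION

Patients often take several drugs, and populations are exposed to several pollutants. When the joint effect of these exposures is estimated from observational data, each of them may be confounded. An analyst can often judge how strongly a hidden variable could affect one dose. It is less clear what these separate judgments imply for an intervention on all doses together.

For a binary treatment, the *Marginal Sensitivity Model* of Tan (2006) limits the influence of hidden variables on assignment, and Dorn and Guo (2023) found its sharp bounds. Jesson et al. (2022) introduced the *Continuous Marginal Sensitivity Model* (CMSM). Frauen et al. (2023) and Baitairian et al. (2024) obtained sharp bounds under it for the *Average Potential Outcome* (APO) and its conditional version (CAPO). Dalal and Tchetgen Tchetgen (2025) treat related models for continuous exposures. Baitairian et al. end by suggesting an extension to multivariate treatments, with drug synergy in mind.

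Work on several treatments has followed other routes. Bonvini et al. (2022) and Tan (2023) study sequentially assigned treatments. Wang and Blei (2019) assume that treatments are independent given a latent confounder, and D'Amour (2019) shows that this does not identify their effects. Zheng et al. (2021) propose a copula sensitivity analysis for multiple treatments. Huang et al. (2026) bound multivariate incremental effects through $L_2$ sensitivity parameters, and Agniel et al. (2026) through ratios of outcome regressions. To our knowledge, sharp nonparametric bounds are not available when each dose satisfies its own CMSM and the doses are not totally ordered.

The direct approach applies the one-treatment formula to the dose vector, with the product of the sensitivity parameters. We determine how far this can be improved.

- **Separately assigned doses.** If the doses are independent given all confounders, the observed dose distribution determines the law of the worst-case weight. This gives closed-form sharp bounds whenever the model is compatible with the data (Theorem 3.2). For outcomes in $[0,1]$, the mean squared width of the CAPO bounds at the received doses is at most $\sum_j\log^2\Gamma_j$ (Proposition 3.3).
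- **Partially ordered doses.** If the observed dose distribution factorizes along the order, the sharp bounds solve a finite-dimensional concave program. For bounded outcomes, we characterize their width up to constants that depend on neither $d$ nor the order (Theorem 3.5). The lower bound comes from an explicit Gaussian confounder.

Several tools are borrowed. Replacing bounded variables by two-valued ones with the same multilinear moments is familiar from multiplicative systems (Jakubowski and Kwapień, 1979; Karagulyan, 2021). For independent doses, our extremal laws are those of the optimal composition theorem in differential privacy (Kairouz et al., 2015), whose Gaussian limit is due to Dong et al. (2022). Lemma A.1 adapts the splitting method of Deville and Tillé (1998). The Gaussian construction uses orthonormal representations (Lovász, 1979) and sign rounding (Goemans and Williamson, 1995).

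Section 2 defines the model, Section 3 states the results, and Section 4 gives examples. The proofs are in the appendix.

## 2 PROBLEM SETTING AND NOTATIONS

### 2.1 Notations and Assumptions

We observe baseline covariates $\mathbf X\in\mathbb R^{p_{\mathbf X}}$, doses $T=(T_1,\dots,T_d)$ and a real outcome $Y$. The density $f(t\mid\mathbf x)$ is assumed positive on a fixed product of intervals. We also assume that $\mathbb E\{\mathbb E[|Y|\mid\mathbf X,T=t]\}<\infty$ for every $t$. The CAPO is $\mathbb E[Y(t)\mid\mathbf X=\mathbf x]$, and the APO is its average over $\mathbf X$.

From now on we condition on $\mathbf X=\mathbf x$ and omit it, writing $\theta(t)$ for the CAPO. Let $P_t$ be the law of $Y$ given $T=t$, with mean $\eta(t)$ and quantile function $Q_t$. Let $R(t)$ be the length of the smallest interval carrying $P_t$. The mean absolute deviation about the median is
$$m(t)=\int_{1/2}^1Q_t(v)\,dv-\int_0^{1/2}Q_t(v)\,dv .$$

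A *model* consists of a law $\mu$ for an unobserved confounder $U$, a dose density $f(t\mid u)$, and a kernel $P_{t,u}$. The kernel is both the law of $Y(t)$ given $U=u$ and the law of $Y$ given $(T,U)=(t,u)$. This expresses consistency and $(\mathbf X,U)$-ignorability. The confounder may take values in any standard Borel space.

### 2.2 A Sensitivity Model for Each Dose

Fix a strict partial order $\prec$ on $[d]=\{1,\dots,d\}$. The relation $i\prec j$ means that dose $j$ may be chosen in response to dose $i$. Put $A(j)=\{i:i\prec j\}$. A set $S$ is *ancestral* if $A(j)\subseteq S$ for all $j\in S$. A *chain* is a totally ordered subset of $[d]$.

**Definition 2.1 (Dose-by-dose CMSM).** Let $\Gamma_1,\dots,\Gamma_d>1$. A model is *compatible* if it reproduces the observed law and satisfies
$$f(t\mid u)=\prod_{j=1}^df(t_j\mid t_{A(j)},u),\qquad \Gamma_j^{-1}\le r_j(t,u):=\frac{f(t_j\mid t_{A(j)},u)}{f(t_j\mid t_{A(j)})}\le\Gamma_j .$$

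The inequality is the CMSM for dose $j$, imposed at every dose value, with the preceding doses added to the covariates. Under the empty order, the doses are independent given $(\mathbf X,U)$, although they may be dependent given $\mathbf X$ alone.

The *sharp upper bound* $\theta^+$ is the smallest function, up to null sets, such that $\theta\le\theta^+$ almost everywhere in every compatible model. The sharp lower bound $\theta^-$ is defined symmetrically. Statements about doses hold for almost every $t$.

Our second theorem uses the following condition on the observed law.

**Assumption 2.2 (Observed factorization).** $f(t)=\prod_jf(t_j\mid t_{A(j)})$.

This always holds for a total order. For the empty order, it says that the doses are independent given $\mathbf X$.

Write $\varepsilon_j=\log\Gamma_j$ and $\bar\Gamma=\prod_j\Gamma_j$. Under Assumption 2.2, $f(t\mid u)/f(t)=\prod_jr_j$ lies in $[\bar\Gamma^{-1},\bar\Gamma]$. The argument of Baitairian et al. (2024, Theorem 3.1) then gives valid bounds by optimizing over all weights of mean one in this interval. We call these the *product bounds*.

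The distance of each product bound from $\eta(t)$ lies between $(1-\bar\Gamma^{-1})m(t)$ and $(1-\bar\Gamma^{-1})R(t)$. For the first value, put weights $1\pm(1-\bar\Gamma^{-1})$ on the two halves of $P_t$. For the second, note that every weight is at least $\bar\Gamma^{-1}$. Their width is thus of order $\min(1,\sum_j\varepsilon_j)$.

## 3 BOUNDS FOR THE CAPO AND APO

### 3.1 Weight Function

With one dose, sharpness comes from a single constraint: the weight has mean one. With several doses, there is a constraint for every ancestral set $S$. Define the observable ratios
$$c_S(t)=\frac{f(t_S)}{\prod_{j\in S}f(t_j\mid t_{A(j)})},\qquad c_\emptyset=1,\qquad c=c_{[d]} .$$
Let $\mathcal P(t)$ be the polytope of probability laws $p$ on $\{-1,1\}^d$ such that
$$\sum_sp(s)\prod_{j\in S}\Gamma_j^{s_j}=c_S(t)\quad\text{for every ancestral }S.\tag{1}$$
For $p\in\mathcal P(t)$, define a probability law $q$ and a weight $W$ by
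$$q(s)=\frac{p(s)}{W(s)},\qquad W(s)=c(t)\prod_j\Gamma_j^{-s_j}.\tag{2}$$
Let $Q_W$ be the quantile function of $W$ under $q$, and set
$$B_t^+(p)=\int_0^1Q_t(v)Q_W(v)\,dv,\qquad B_t^-(p)=\int_0^1Q_t(v)Q_W(1-v)\,dv .$$

**Proposition 3.1.** For any order and any compatible model, $\mathcal P(t)$ is nonempty and
$$\min_{p\in\mathcal P(t)}B_t^-(p)\le\theta(t)\le\max_{p\in\mathcal P(t)}B_t^+(p).$$

The proof is in Appendix A.1.

These expressions are combinations of Conditional Values at Risk. Let $w_0<\dots<w_K$ be the values of the function $W$, and put $a_k=q(W\ge w_k)$. We have $\int_{1-a}^1Q_t=\inf_b\{ab+\mathbb E_{P_t}(Y-b)_+\}$ (Rockafellar and Uryasev, 2000), and hence
$$B_t^+(p)=w_0\eta(t)+\sum_{k=1}^K(w_k-w_{k-1})\inf_{b}\big\{a_kb+\mathbb E_{P_t}(Y-b)_+\big\}.\tag{3}$$
Each $a_k$ is linear in $p$, so $B_t^+$ is concave. Any working values of the thresholds $b$ give a valid upper bound. For a common $\Gamma$, only $K=d$ thresholds are needed.

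### 3.2 Sharp Bounds for Separately Assigned Doses

Under the empty order every set is ancestral, and the constraints (1) determine $p$. This subsection does not use Assumption 2.2, except in Corollary 3.4.

**Theorem 3.2.** Suppose that the order is empty and that a compatible model exists. Then $\mathcal P(t)$ consists of the single law
$$p_t(s)=\prod_{j=1}^d\frac{s_j}{\Gamma_j-\Gamma_j^{-1}}\ \sum_{S\subseteq[d]}c_S(t)\prod_{j\notin S}\big(-\Gamma_j^{-s_j}\big),\tag{4}$$
and the sharp bounds are
$$\theta^\pm(t)=B_t^\pm(p_t).$$
Moreover, every measurable function between $\theta^-$ and $\theta^+$ equals almost everywhere the CAPO of one compatible model.

The proof is in Appendix A.2. For $d=1$, the weight equals $\Gamma^{-1}$ with probability $\Gamma/(1+\Gamma)$ and $\Gamma$ otherwise, which recovers the formula of Baitairian et al. The last assertion gives sharp bounds on linear contrasts of the surface, including synergy contrasts: use $\theta^+$ where the coefficient is positive and $\theta^-$ where it is negative.

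The construction starts from an arbitrary compatible model and only adds variables that each affect one dose. Thus even a correct latent factor model for the dependence among doses cannot narrow the bounds, unless such variables are ruled out.

The next result describes how dependence among the doses affects the width.

**Proposition 3.3.** In the setting of Theorem 3.2, let $q_t$ correspond to $p_t$ through (2). Let $J(t)=\mathrm{KL}(p_t\|q_t)+\mathrm{KL}(q_t\|p_t)$. Then
$$J(t)=\sum_{j=1}^d\frac{\varepsilon_j}{\sinh\varepsilon_j}\Big(\Gamma_j+\Gamma_j^{-1}-1-\frac{f(t_j)}{f(t_j\mid t_{-j})}\Big),\tag{5}$$
and the following statements hold.

1. If $R(t)<\infty$, then $\theta^+(t)-\theta^-(t)\le R(t)\sqrt{J(t)}$.
2. If $P_t$ is nondegenerate, then $\theta^+(t)=\theta^-(t)$ if and only if $J(t)=0$.
3. For every compatible dose distribution, $\mathbb E[J(T)]=\sum_j2\varepsilon_j\tanh(\varepsilon_j/2)\le\sum_j\varepsilon_j^2$.

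Dependence therefore moves this divergence between dose combinations without changing its mean.

**Corollary 3.4.** Suppose that the order is empty, the doses are independent given $\mathbf X$, and $\Gamma_j=\Gamma$. Then $W=\Gamma^{2N-d}$, where $N\sim\mathrm{Binomial}(d,1/(1+\Gamma))$ under $q_t$. If $\Gamma=e^{\lambda/\sqrt d}$ and $P_t$ is a fixed law with finite variance, then
$$\theta^\pm(t)\longrightarrow\mathbb E\big[Q_t(\Phi(G\pm\lambda))\big]\quad\text{as }d\to\infty,$$
where $G$ is standard normal with distribution function $\Phi$.

Both results are proved in Appendix A.3. For a normal outcome with standard deviation $\sigma$, the limits are $\eta(t)\pm\lambda\sigma$. In the same regime $\bar\Gamma\to\infty$, and the product bounds diverge.

### 3.3 Sharp Bounds for Partially Ordered Doses

When doses respond to one another, fewer sets are ancestral and the bounds widen. The relevant quantity is
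$$L=\max\ \sum_{j=1}^d\varepsilon_j\sqrt{\mathbb P(j\in C)},\tag{6}$$
where the maximum is over all laws of a random chain $C$. It satisfies
$$\Big(\sum_j\varepsilon_j^2\Big)^{1/2}\le L\le\sum_j\varepsilon_j,$$
the first inequality following from random singletons.

**Theorem 3.5.** Let $\prec$ be any partial order, and suppose that Assumption 2.2 holds. Then $c_S\equiv1$ for ancestral $S$, so that $\mathcal P(t)=\mathcal P$ does not depend on $t$.

1. The sharp bounds are $\theta^+(t)=\max_{\mathcal P}B_t^+$ and $\theta^-(t)=\min_{\mathcal P}B_t^-$.
2. They satisfy
$$\frac{m(t)}{80}\min(1,L)\ \le\ |\theta^\pm(t)-\eta(t)|\ \le\ R(t)\min(1,L/2).$$
3. If $P_t$ is normal with standard deviation $\sigma>0$, then
$$\sqrt{2/\pi}\;\bar\Gamma^{-2}\ \le\ \frac{|\theta^\pm(t)-\eta(t)|}{\sigma L}\ \le\ \bar\Gamma^{1/2}.$$

The proof is in Appendices A.4 to A.6. By part 2, the sum $\sum_j\varepsilon_j$ in the product bounds can be replaced by $L$, and no valid bound can improve on this by more than a constant factor. We have not optimized the constant $1/80$. Part 3 shows that, for normal outcomes and $\bar\Gamma$ near one, $\sigma L$ approximates the sharp half-width within a factor of about $1.25$.

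In both theorems, the sharp bounds for the APO are the averages over $\mathbf X$ of those for the CAPO (Appendix A.7).

## 4 EXAMPLES

Throughout this section, $\Gamma_j=\Gamma$.

### 4.1 The Role of the Order

The Cauchy–Schwarz inequality and its equality case give the following values of (6).

| Assignment of the doses | $L/\log\Gamma$ |
|---|---|
| All separate | $\sqrt d$ |
| Separate sequences of lengths $n_1,\dots,n_k$ | $(\sum_in_i^2)^{1/2}$ |
| Stages of $d_1,\dots,d_k$ separate doses, each seeing all earlier stages | $\sum_i\sqrt{d_i}$ |
| One sequence | $d$ |

For $k$ drugs given at each of $n$ visits, the value is $n\sqrt k$. This holds whether each dose responds only to earlier doses of the same drug or to all doses from earlier visits.

Take ten doses that are independent given $\mathbf X$, with $\Gamma=1.1$ and a binary outcome with $\eta(t)=1/2$. The product bounds are $[0.193,0.807]$. Under the empty order, Corollary 3.4 gives the sharp interval $[0.383,0.617]$.

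Under a total order, the product bounds for this outcome cannot be improved at all. To see this, take $Y=U\in\{0,1\}$ and laws $\mu_j$ with $\mu_j(0)=\Gamma^{j-d}/2$ for $0\le j\le d$. The ratios $r_j=d\mu_j/d\mu_{j-1}$ lie in $[\Gamma^{-1},\Gamma]$ and satisfy (7) below under $\mu_0$. Lemma A.2 then yields the value $1-\Gamma^{-d}/2$, which is the upper product bound. The lower bound follows by symmetry.

### 4.2 The Role of Dependence

We now use the empty order.

*A lower bound on $\Gamma$.* For two doses, nonnegativity of (4) reduces to
$$-(1-\Gamma^{-1})^2\le\frac{f(t_1,t_2)}{f(t_1)f(t_2)}-1\le\frac{(\Gamma-1)^2}{\Gamma}.$$
Unlike the CMSM for one dose, the model can therefore be refuted by data. In particular, it excludes correlated Gaussian doses.

*Point identification.* Let $d=3$ and $\Gamma=2$. Split $[0,1]$ into thirds $I_0,I_1,I_2$, and let $U$ be uniform on $\mathbb Z/3\mathbb Z$. Given $U=u$, let dose $j$ have density $2$ on $I_{u+j}$ and $1/2$ elsewhere. On six of the 27 cells, exactly one ratio $r_j$ equals $2$ for every $u$, so $W\equiv1$. On these cells, which have total probability $1/9$, every compatible model has $\theta(t)=\eta(t)$. By (5), no smaller $\Gamma$ is compatible with these data.

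*Linear growth.* Let $U$ be uniform on $\{-1,1\}$ and put $\delta=1-\Gamma^{-1}$. Give each dose the density $1+\delta u\,\mathrm{sign}(t_j-1/2)$ on $[0,1]$. For $t\in(1/2,1]^d$, conditioning on $T=t$ changes the probability of $U=1$ by at least $\tanh(d\delta)/2$. The construction (10) below gives a bias of at least $m(t)\tanh(d\delta)/2$. Thus Assumption 2.2 cannot be dropped from the upper bound in Theorem 3.5.

## 5 CONCLUSION AND PERSPECTIVES

Sensitivity parameters for different doses need not accumulate through their product. For bounded outcomes under observed factorization, their logarithms add along sequences and add in quadrature across separately assigned doses, up to constant factors. Formula (6) covers all intermediate orders. For separately assigned doses, the sharp bounds are explicit even when the observed doses are dependent.

Our results concern identification with baseline covariates. We have not treated time-varying covariates or established rates of estimation, for which (3) is a natural starting point. For a general order without Assumption 2.2, Proposition 3.1 remains valid, but we have not shown that it is sharp.

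## A ADDITIONAL DETAILS AND PROOFS

### A.1 Proof of Proposition 3.1

Let $S$ be ancestral. Integrating out the other doses, successors first, gives $f(t_S\mid u)=\prod_{j\in S}f(t_j\mid t_{A(j)},u)$. Averaging over $u$ yields
$$\mathbb E_\mu\prod_{j\in S}r_j(t,U)=c_S(t).$$

Fix $t$ and draw $U\sim\mu$. Given $U$, draw independently an outcome $Y\sim P_{t,U}$ and signs $s_1,\dots,s_d$ such that
$$\mathbb E[\Gamma_j^{s_j}\mid U]=r_j(t,U).$$
This is possible because $r_j\in[\Gamma_j^{-1},\Gamma_j]$. By conditional independence, the law $p$ of $s$ satisfies (1).

Multiply the joint law of $(U,s,Y)$ by $1/W(s)$ and call the result $\nu$. Under $\nu$, the signs have law $q$. The law of $(U,Y)$ is multiplied by $\prod_jr_j/c=f(t\mid U)/f(t)$, so Bayes' rule gives $Y\sim P_t$ under $\nu$. Also, $\theta(t)=\mathbb E_\nu[WY]$.

Among couplings of two given laws, the expected product is largest for the comonotone coupling and smallest for the antimonotone one. Hence $B_t^-(p)\le\theta(t)\le B_t^+(p)$. ∎

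### A.2 Proof of Theorem 3.2

For signs $s_j$ and $s_j'$,
$$\mathbf 1\{s_j'=s_j\}=\frac{s_j\big(\Gamma_j^{s_j'}-\Gamma_j^{-s_j}\big)}{\Gamma_j-\Gamma_j^{-1}} .$$
Multiply over $j$, take the expectation over $s'\sim p$, and use (1). This gives (4). Proposition 3.1 then proves that the bounds are valid.

To attain them, we carry out the rounding of Appendix A.1 at all doses at once, while keeping each dose density normalized.

**Lemma A.1.** Let $f$ be a probability density on $\mathbb R$, and let $k:\mathbb R\to[0,1]$ be measurable. There is a jointly measurable random function $k^*:\mathbb R\to[0,1]$ with $\int k^*f=\int kf$ such that, for each $t$, $k^*(t)$ is Bernoulli with mean $k(t)$.

*Proof.* Let $\omega_1,\omega_2,\dots$ be independent fair signs, and put $k_0=k$. Given $k_n$, set $v_n=\min(k_n,1-k_n)$. Let $z_n$ be the smallest median of the atomless measure $v_n(t)f(t)\,dt$, or zero if this measure vanishes. Define
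$$k_{n+1}(t)=k_n(t)+\omega_{n+1}v_n(t)\big(\mathbf 1\{t>z_n\}-\mathbf 1\{t\le z_n\}\big).$$
The choice of $z_n$ gives $\int k_{n+1}f=\int k_nf$.

For each $t$, the sequence $k_n(t)$ is a martingale in $[0,1]$. At each step, it is absorbed in $\{0,1\}$ with conditional probability at least $1/2$. Thus $k^*(t)=\limsup_nk_n(t)$ is Bernoulli with mean $k(t)$. By Fubini's theorem and dominated convergence, $\int k^*f=\int kf$ almost surely. On the exceptional event, set $k^*=k$. ∎

This construction is measurable in any parameters on which $k$ and $f$ depend measurably.

Take a compatible model. For every $u$, apply the lemma independently for each $j$, with the density of $T_j$ and
$$k_j(t_j)=\frac{r_j(t_j,u)-\Gamma_j^{-1}}{\Gamma_j-\Gamma_j^{-1}}.$$
Let $U^*$ consist of $U$ and the $d$ sequences of signs, and put $r_j^*=\Gamma_j^{-1}+(\Gamma_j-\Gamma_j^{-1})k_j^*$.

Given $U^*$, draw the doses independently with densities $f(t_j)r_j^*(t_j,U^*)$. These integrate to one. Since $\mathbb E[\prod_jr_j^*\mid U]=\prod_jr_j$, the observed dose law is unchanged. For each $t$, we have $r_j^*=\Gamma_j^{s_j}$ almost surely for some signs $s_j$. Their law satisfies (1), so it is $p_t$. Their law given $T=t$ is $q_t$.

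Let $F_W$ be the distribution function of $W$ under $q_t$. With an independent uniform variable $V'$, set
$$V=F_W(W-)+V'\{F_W(W)-F_W(W-)\}.$$
We call $V$ the *randomized rank* of $W$. Given $T=t$, it is uniform and $W=Q_W(V)$.

For a measurable $\beta(t)\in[0,1]$, let $Y(t)$ equal $Q_t(V)$ with probability $\beta(t)$ and $Q_t(1-V)$ otherwise. The observed outcome law is $P_t$, so the model is compatible. Since $p_t=Wq_t$, its CAPO is
$$\beta(t)B_t^+(p_t)+(1-\beta(t))B_t^-(p_t).$$
Every measurable function between the bounds has this form. ∎

### A.3 Proofs of Proposition 3.3 and Corollary 3.4

By (2), $J=\sum_j\varepsilon_j(\mathbb E_qs_j-\mathbb E_ps_j)$. By (1),
$$\mathbb E_p\Gamma_j^{s_j}=1,\qquad \mathbb E_q\Gamma_j^{-s_j}=\frac{c_{[d]\setminus\{j\}}}{c}=\frac{f(t_j)}{f(t_j\mid t_{-j})}=:\rho_j .$$
Since $\Gamma_j^{\pm s_j}=\cosh\varepsilon_j\pm s_j\sinh\varepsilon_j$, we obtain
$$\mathbb E_qs_j-\mathbb E_ps_j=\frac{2\cosh\varepsilon_j-1-\rho_j}{\sinh\varepsilon_j}.$$
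This proves (5).

For part 1, $|B_t^\pm-\eta|\le R\,\mathbb E_q(W-1)_+=R\,\mathrm{TV}(p_t,q_t)$. Pinsker's inequality, applied in both directions, gives $4\,\mathrm{TV}^2\le J$.

For part 2, $J=0$ exactly when $W$ is almost surely constant, and the bounds then coincide. Otherwise, $Q_W$ and $Q_t$ are nonconstant and nondecreasing. Their covariance is then positive, so $\theta^+>\eta\ge\theta^-$.

For part 3, positivity gives $\mathbb E\rho_j(T)=\int f(t_j)f(t_{-j})\,dt=1$. Substitute this in (5) and use $(\cosh\varepsilon-1)/\sinh\varepsilon=\tanh(\varepsilon/2)$. ∎

In Corollary 3.4, independent signs with $p(s_j=1)=1/(1+\Gamma)$ satisfy (1). Under $q$ they remain independent, with $q(s_j=-1)=1/(1+\Gamma)$. This gives the law of $W$.

When $\Gamma=e^{\lambda/\sqrt d}$, the central limit theorem gives $\log W\Rightarrow\mathcal N(-\lambda^2/2,\lambda^2)$. Moreover, $\mathbb E_qW^2=(\Gamma+\Gamma^{-1}-1)^d\to e^{\lambda^2}$. Hence $Q_W$ converges in $L^2(0,1)$ to $\exp(\lambda\Phi^{-1}-\lambda^2/2)$. Integrating against $Q_t(v)$ and $Q_t(1-v)$ gives the limits. ∎

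### A.4 Proof of Theorem 3.5, Part 1

Integrating Assumption 2.2 as in Appendix A.1 gives $c_S=1$ for ancestral $S$. Call a family of random variables $r_j\in[\Gamma_j^{-1},\Gamma_j]$ *admissible* under $\mu$ if
$$\mathbb E_\mu\prod_{j\in S}r_j=1\quad\text{for every ancestral }S.\tag{7}$$
Write $\mu_S=(\prod_{j\in S}r_j)\mu$ and $\nu=\mu_{[d]}$.

Suppose that $D$ is ancestral, $F$ is disjoint from $D$, and $A(j)\subseteq D$ for all $j\in F$. Then $D\cup F'$ is ancestral for every $F'\subseteq F$. Expanding the product gives
$$\mathbb E_\mu\Big[\prod_{j\in D}r_j\prod_{j\in F}\big(1-\lambda_j+\lambda_jr_j\big)\Big]=1\quad\text{for all real }(\lambda_j).\tag{8}$$

**Lemma A.2.** Suppose that Assumption 2.2 holds. Let $(r_j)$ be admissible, and let $V$ be a variable on the same space that is uniform on $(0,1)$ under $\nu$. Then the dose space is covered by finitely many cells, each having a compatible model with $\theta(t)=\mathbb E_\mu Q_t(V)$ on that cell. In particular,
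$$\theta^-(t)\le\mathbb E_\mu Q_t(V)\le\theta^+(t).$$

*Proof.* Choose intervals $I_j\subseteq[0,1]$ of length $1/(1+\Gamma_j)$. Let $b_j(t)$ indicate that $\mathbb P(T_j\le t_j\mid T_{A(j)}=t_{A(j)})\in I_j$. Finitely many cells of the form $\{b_1=\dots=b_d=1\}$ cover the dose space. Fix one, and define
$$\chi_j(t)=\Big(b_j-\frac{1-b_j}{\Gamma_j}\Big)\prod_{i\prec j}b_i,\qquad \tilde r_j=1+\chi_j(t)(r_j-1).$$

By transitivity, $\chi_j$ depends only on $(t_j,t_{A(j)})$. Its mean under $f(t_j\mid t_{A(j)})$ is zero. As $\chi_j\in\{1,0,-\Gamma_j^{-1}\}$, we have $\tilde r_j\in[\Gamma_j^{-1},\Gamma_j]$. We may therefore take $U=(r_1,\dots,r_d,V)$ under $\mu$ and use $f(t_j\mid t_{A(j)})\tilde r_j$ as the dose densities.

For each $t$, the set $D=\{j:\chi_j=1\}$ is ancestral and contains the predecessors of every $j$ with $\chi_j\ne0$. By (8), $\mathbb E_\mu\prod_j\tilde r_j=1$. Hence the observed dose density is $f$.

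On the cell, the law of $U$ given $T=t$ is its law under $\nu$, and we set $Y(t)=Q_t(V)$. Elsewhere, draw $Y(t)$ from $P_t$ independently of $U$. This model is compatible. ∎

For $p\in\mathcal P$, the family $r_j=\Gamma_j^{s_j}$ is admissible. Apply the lemma with the randomized rank $V$ of $W$, and then with $1-V$. This gives $\theta^+\ge B_t^+(p)$ and $\theta^-\le B_t^-(p)$. Let $p$ range over a countable dense subset of $\mathcal P$. Continuity of $B_t^\pm$ and Proposition 3.1 complete the proof. ∎

### A.5 Upper Bounds in Theorem 3.5

Fix a random chain $C$ attaining (6), and write $\pi_j=\mathbb P(j\in C)$. Every $\pi_j$ is positive. Otherwise, moving probability $h$ to the chain $\{j\}$ would gain $\varepsilon_j\sqrt h$ and lose only $O(h)$.

Put $y_j=\varepsilon_j/\sqrt{\pi_j}$. The derivative of (6) toward any fixed chain $C'$ is nonpositive, so
$$\sum_{j\in C'}y_j\le\sum_j\pi_jy_j=L.\tag{9}$$

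**Lemma A.3.** Let $(r_j)$ be admissible, and let $Y\in L^2(\nu)$. Then
$$|\mathbb E_\nu Y-\mathbb E_\mu Y|\le\bar\Gamma^{1/2}L\,\mathrm{sd}_\nu(Y).$$
If $Y$ lies in an interval of length $R$, the difference is also at most $RL/2$.

*Proof.* We join $\mu$ to $\nu$ by a path of duration $L$ whose Fisher information is at most one.

*The schedule.* Give index $j$ a time interval of length $y_j$, starting as soon as all its predecessors have finished. Minimal indices start at time zero. Each finishing time is a sum of durations along a chain, so it is at most $L$ by (9). Let $a_j(\ell)\in[0,1]$ be the fraction of interval $j$ that has elapsed at time $\ell$.

*The path.* Define the smooth increasing bijection $\lambda_j:[0,1]\to[0,1]$ by
$$\log\frac{1+\lambda_j(a)(\Gamma_j-1)}{1+\lambda_j(a)(\Gamma_j^{-1}-1)}=2\varepsilon_ja .$$
Let $\mu^\ell$ have density $\prod_j\{1+\lambda_j(a_j(\ell))(r_j-1)\}$ with respect to $\mu$. At any time, the set $D$ of finished indices and the set $F$ of running indices satisfy the conditions of (8). Thus $\mu^\ell$ is a probability law, with $\mu^0=\mu$ and $\mu^L=\nu$.

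*The score.* Except at finitely many times, the score of the path is $\sum_{j\in F}\zeta_j/y_j$, where
$$\zeta_j=\partial_a\log\{1+\lambda_j(a)(r_j-1)\}\big|_{a=a_j(\ell)}.$$
Differentiate (8) in one coordinate, and then in two distinct coordinates. This shows that the $\zeta_j$, $j\in F$, are centered and uncorrelated under $\mu^\ell$.

Each $\zeta_j$ is increasing in $r_j$, and its values at $\Gamma_j$ and $\Gamma_j^{-1}$ differ by $2\varepsilon_j$. Its variance is therefore at most $\varepsilon_j^2$. The variance of the score is at most
$$\sum_{j\in F}\frac{\varepsilon_j^2}{y_j^2}=\sum_{j\in F}\pi_j\le1,$$
because running indices are pairwise incomparable and a chain contains at most one of them.

By Cauchy–Schwarz, $|\partial_\ell\mathbb E_{\mu^\ell}Y|\le\mathrm{sd}_{\mu^\ell}(Y)$. This is at most $\bar\Gamma^{1/2}\mathrm{sd}_\nu(Y)$ because $\mu^\ell\le\bar\Gamma\nu$. In the bounded case it is also at most $R/2$. Integrating over $[0,L]$ proves the lemma. ∎

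In a compatible model, the variables $r_j(t,U)$ are admissible under $\mu(du)P_{t,u}(dy)$. The mean of $Y$ under this law is $\theta(t)$, and its law under the equivalent measure $\nu$ is $P_t$. Lemma A.3, together with $|\theta-\eta|\le R$, gives the upper bounds in parts 2 and 3.

### A.6 Lower Bounds in Theorem 3.5

#### A.6.1 The Gaussian Confounder

Let $\alpha_C$ be the probabilities of the optimal random chain. In the Euclidean space indexed by chains, define the unit vectors
$$e=(\sqrt{\alpha_C})_C,\qquad e_j=\Big(\sqrt{\alpha_C/\pi_j}\;\mathbf 1\{j\in C\}\Big)_C .$$
Then $\langle e,e_j\rangle=\sqrt{\pi_j}$, and $\langle e_i,e_j\rangle=0$ when $i$ and $j$ are incomparable.

Choose $0<\delta_j\le1-\Gamma_j^{-1}$. Multiplying the standard normal density by $1+\delta_j\,\mathrm{sign}(g)$ gives the distribution function $\Phi(g)-\delta_j\Phi(-|g|)$. This law is mapped back to the standard normal law by $g\mapsto g-\Delta_j(g)$, where
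$$\Delta_j(g)=g-\Phi^{-1}\big(\Phi(g)-\delta_j\Phi(-|g|)\big)\ \ge\ \sqrt{2\pi}\,\delta_j\Phi(-|g|).$$
The inequality follows from $\Phi'\le1/\sqrt{2\pi}$.

Let $Z$ be a standard normal vector under $\mu$. Define recursively along the order
$$g_j=\langle Z,e_j\rangle-\sum_{i\prec j}\langle e_i,e_j\rangle\Delta_i(g_i),\qquad r_j=1+\delta_j\,\mathrm{sign}(g_j),$$
and put $Z_S=Z-\sum_{i\in S}\Delta_i(g_i)e_i$. Note that $r_j\in[\Gamma_j^{-1},\Gamma_j]$.

**Lemma A.4.** For every ancestral $S$, $\mu_S$ is a probability law under which $Z_S$ is standard normal. In particular, $(r_j)$ is admissible.

*Proof.* We use induction on $|S|$, the empty set being immediate. Let $j$ be maximal in $S$, and put $S'=S\setminus\{j\}$. This set is ancestral and contains $A(j)$. Its other elements are incomparable with $j$, so $g_j=\langle Z_{S'},e_j\rangle$.

Under $\mu_{S'}$, the variable $g_j$ is standard normal and independent of the component of $Z_{S'}$ orthogonal to $e_j$. Multiplying by $r_j$ preserves total mass and this independence, and changes only the law of $g_j$. Passing to $Z_S$ replaces $g_j$ by $g_j-\Delta_j(g_j)$, which is again standard normal. ∎

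Set
$$G=\langle Z,e\rangle,\qquad G'=\langle Z_{[d]},e\rangle=G-\sum_j\sqrt{\pi_j}\,\Delta_j(g_j).$$
Then $G$ is standard normal under $\mu$, and $G'$ is standard normal under $\nu$.

#### A.6.2 Arbitrary Outcomes

Take $\delta_j=\varepsilon_j/(4\max(1,L))$. Since $\varepsilon_j\le L$, we have $\delta_j\le\min(\varepsilon_j,1)/4\le1-e^{-\varepsilon_j}$. Put
$$b=\sum_j\delta_j\sqrt{\pi_j}=\tfrac14\min(1,L).$$

Fix $j$, and replace $r_i$ by one for all $i\notin A(j)$. The resulting family is admissible, because intersections of ancestral sets are ancestral. Its members lie in $[e^{-2\delta_i},e^{2\delta_i}]$, and for these parameters (6) equals $2b$.

The variable $\Phi(-|g_j|)$ lies in $[0,1/2]$ and has mean $1/4$ under $\mu_{A(j)}$. Lemma A.3 gives $\mathbb E_\mu\Phi(-|g_j|)\ge1/4-b/2\ge1/8$. As $\mu(|G|>2)<1/20$,
$$\mathbb E_\mu\big[\Phi(-|g_j|)\mathbf 1\{|G|\le2\}\big]\ge\tfrac1{10}.$$

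Let $M=\sqrt{2\pi}\sum_j\delta_j\sqrt{\pi_j}\,\Phi(-|g_j|)$. Then $0\le M\le1$ and $G'\le G-M$. Let $\psi(z)$ be $(z+3)/5$ truncated to $[0,1]$. It is nondecreasing and has slope $1/5$ on $[-3,2]$. Therefore
$$\mathbb E_\nu\psi(G')-\mathbb E_\mu\psi(G')=\mathbb E_\mu[\psi(G)-\psi(G')]\ge\frac{\mathbb E_\mu[M\mathbf 1\{|G|\le2\}]}5\ge\frac{\sqrt{2\pi}\,b}{50}\ge\frac{\min(1,L)}{80}.$$

It remains to convert this difference into a bias. For any variable $\Psi\in[0,1]$, draw $V$ uniformly on $(1/2,1)$ with probability $(1+\mathbb E_\nu\Psi-\Psi)/2$, and uniformly on $(0,1/2)$ otherwise. Then $V$ is uniform under $\nu$. The means of $Q_t$ on the two halves are $\eta(t)\pm m(t)$, so
$$\mathbb E_\mu Q_t(V)-\eta(t)=m(t)\,(\mathbb E_\nu\Psi-\mathbb E_\mu\Psi).\tag{10}$$
Replacing $V$ by $1-V$ reverses the sign. Taking $\Psi=\psi(G')$ and applying Lemma A.2 proves the lower bound in part 2.

#### A.6.3 Normal Outcomes

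Take $\delta_j=1-\Gamma_j^{-1}\ge\varepsilon_j/\bar\Gamma$ and $V=\Phi(-G')$. Then
$$\mathbb E_\mu Q_t(V)-\eta(t)=\sigma\sum_j\sqrt{\pi_j}\,\mathbb E_\mu\Delta_j(g_j).$$
Under $\mu_{A(j)\cup\{j\}}$, the variable $g_j$ has mean $\delta_j\sqrt{2/\pi}$, and $g_j-\Delta_j(g_j)$ has mean zero. Since $\Delta_j\ge0$ and $\mu\ge\bar\Gamma^{-1}\mu_{A(j)\cup\{j\}}$,
$$\mathbb E_\mu\Delta_j(g_j)\ge\sqrt{2/\pi}\;\bar\Gamma^{-2}\varepsilon_j.$$
Sum over $j$ and apply Lemma A.2 to $V$ and to $1-V$. This proves part 3 and completes the proof of Theorem 3.5. ∎

### A.7 From the CAPO to the APO

Averaging valid CAPO bounds over $\mathbf X$ gives valid APO bounds. All the constructions above are measurable in $\mathbf x$. In Theorem 3.2, one model attains the bound at almost all $(t,\mathbf x)$, so its average is sharp.

In Theorem 3.5, Appendix A.4 expresses $\theta^+(t,\mathbf x)$ as the supremum of countably many compatible CAPOs $\theta_n(t,\mathbf x)$. Any measurable choice $n(\mathbf x)$ again defines a compatible model. Consider the choices that take finitely many values, with level sets in a fixed countable algebra generating the Borel sets. They form a countable family that is dense for convergence in probability.

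Since $|\theta_n(t,\mathbf x)|\le\bar\Gamma\,\mathbb E[|Y|\mid\mathbf X=\mathbf x,T=t]$, dominated convergence shows that the supremum of the corresponding APOs is $\mathbb E[\theta^+(t,\mathbf X)]$. The same argument applies to the lower bound. ∎
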